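# Asymptotic Independence of Every Quadratic Form and the Maximum of Independent Random Variables: Exact Rates and Applications to High-Dimensional Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang and Feng proved that $z^\top Az$ and $\max_i|z_i|$ are asymptotically independent when $z$ has independent sub-Gaussian coordinates and $A$ is well conditioned with bounded absolute row sums. We remove every condition on $A$ and determine the exact rate. For $p$ i.i.d. continuous variables with finite variance, the largest Kolmogorov distance from independence over all matrices has the same order as $E[\max_i z_i^2/(\sum_i z_i^4)^{1/2}]$. The identity matrix attains this order, which is $\log p/\sqrt p$ in the Gaussian case. We deduce a necessary and sufficient tail condition for asymptotic independence, and we find the exact rate for the $k$ largest observations. A companion inequality covers polynomials of any degree in arbitrary independent variables, without moment assumptions.

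**Keywords** Asymptotic independence; quadratic form; order statistics; polynomial threshold function; Fisher's combination test.

**MR(2010) Subject Classification** 60F05, 60G70, 62H15

## 1 Introduction

Two tests are easy to combine when their statistics are nearly independent. This paper determines how far a quadratic form $z^\top Az$ in independent variables $z=(z_1,\dots,z_p)^\top$ can be from independence of the maximum $M=\max_{1\le i\le p}|z_i|$, when the matrix $A$ is arbitrary.

We begin with the related literature. For the sum and maximum of i.i.d. variables, [4] identifies the joint limit laws, which factorize when the sum is attracted to the normal law. Stationary sequences are treated in [1] and [10]. For correlated Gaussian variables, [7] proves asymptotic independence of the sum and maximum of squares under spectral conditions. A convergence rate for particular independence test statistics is obtained in [13].

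The closest result is the main theorem of Chen, Liang and Feng [3, Theorem 2.2]. Its variables are independent, standardized and sub-Gaussian, with $pP(|z_i|>l_p(y))\to h(y)$. Its matrix is symmetric, with $\sup_i\sum_j|a_{ij}|<K$ and $c^{-1}<\lambda_{\min}(A)\le\lambda_{\max}(A)<c$. With $\sigma_A^2=\operatorname{var}(z^\top Az)$, its conclusion is
$$P\Big(\frac{z^\top Az-\operatorname{tr}A}{\sigma_A}\le x,\ M\le l_p(y)\Big)\to\Phi(x)e^{-h(y)}.\tag{1.1}$$
Relaxing the eigenvalue assumption is left open there. Recently, Shi [18] extracted a general criterion from proofs of this type. It asks that deleting the extreme coordinates change the normalized statistic little, and that the concentration function of that statistic be small. These requirements have to be verified for the matrix at hand.

Our bounds hold for all matrices at once, and use neither a normalization nor a limit law of the quadratic form. We compare the effect of an extreme coordinate on a polynomial $Q$ with the random distance $|Q(z)-x|$ to the threshold. The main outside input is the recent solution of the asymptotic Gotsman–Linial conjecture by OpenAI [16], which removed the logarithmic losses from Kane's bound [11].

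The motivation comes from high-dimensional mean testing. Sum-type tests such as [19] detect dense signals, and max-type tests such as [2] detect sparse ones. Their combinations in [3, 7, 9, 20] are calibrated through asymptotic independence.

The paper makes four contributions.

1. We prove a finite-sample inequality for every polynomial in independent variables. Its constant depends only on the degree.
2. For quadratic forms, we remove both matrix assumptions of [3] and replace sub-Gaussianity by uniform integrability of fourth powers.
3. For i.i.d. continuous variables, we obtain matching upper and lower bounds, and hence a necessary and sufficient tail condition.
4. We do the same for the $k$ largest observations. Uniform asymptotic independence holds for every $k=o(p)$ exactly when the fourth moment is finite.

Section 2 states the results and Section 3 applies them to mean tests. The proofs are in the Appendix.

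## 2 Asymptotic Independence of Polynomials and Extremes of Independent Random Variables

Write $\psi(u)=\min(1,u^2)$ and $E[Z;B]=E[Z1_B]$. For $1\le r\le d$, let $\mathcal P_{d,r}$ be the set of real polynomials of total degree at most $d$ and degree at most $r$ in each variable. Thus $\mathcal P_{2,2}$ consists of all functions $z^\top Az+b^\top z+c$. We abbreviate $Q(z)$ to $Q$.

**Definition 2.1.** The *leverage* $\ell_r(Z,B)$ of an event $B$ for a random variable $Z$ is the smallest $\rho\ge0$ such that
$$E[\psi(q(Z));B]\le\rho\,E\psi(q(Z))$$
for every univariate polynomial $q$ of degree at most $r$.

The leverage exists without moment assumptions, and $P(B)\le\ell_r(Z,B)\le1$.

**Theorem 2.2.** *Let the pairs $(z_i,1_{B_i})$, $1\le i\le p$, be independent. Put*
$$h=\sum_iP(B_i),\qquad \rho=\max_i\ell_r(z_i,B_i),\qquad \mathcal N=\bigcap_iB_i^c .$$
*There is a constant $C_d$, depending only on $d$, such that for all $Q\in\mathcal P_{d,r}$ and $x\in\mathbb R$,*
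$$|P(Q\le x,\mathcal N)-P(Q\le x)P(\mathcal N)|\le C_d\,e^{-h}\sqrt{h\rho}.\tag{2.1}$$

For $B_i=\{|z_i|>l\}$ we have $\mathcal N=\{M\le l\}$. One-sided, weighted and shifted maxima correspond to other choices of $B_i$. In the next statement the laws may depend on both $i$ and $p$.

**Corollary 2.3.** *In Theorem 2.2, let $Ez_i=0$ and $\operatorname{var}(z_i)=1$. Suppose that (i) the family $\{z_i^4\}$ is uniformly integrable, and (ii) $Ez_i^4-(Ez_i^3)^2-1\ge\kappa>0$. Then*
$$\sup_{Q\in\mathcal P_{2,2}}\sup_x|P(Q\le x,\mathcal N)-P(Q\le x)P(\mathcal N)|\le C\max_i\big(E[1+z_i^4;B_i]\big)^{1/2},$$
*with $C$ independent of $p$ and of the events. The bound tends to zero whenever $\max_iP(B_i)\to0$. It is $O(\log p/\sqrt p)$ if the $z_i$ are uniformly sub-Gaussian and $\max_iP(B_i)=O(1/p)$.*

**Remark 2.4.** If $pP(|z_i|>l_p(y))\to h(y)$ uniformly in $i$, the corollary gives
$$\sup_{A,x}\big|P(z^\top Az\le x,\ M\le l_p(y))-P(z^\top Az\le x)e^{-h(y)}\big|\to0 .$$
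The matrix may be dense, indefinite, singular or spiked, and the form need not have a limit law. Under the matrix conditions of [3], the central limit theorem of [12] used there turns this into (1.1).

**Remark 2.5.** The quantity in (ii) equals $\min_{a,b}E(z_i^2-az_i-b)^2$, which vanishes only for two-point laws. It cannot simply be omitted. Let $z_i$ be symmetric, with $z_i^2=\log p$ with probability $1/p$, and $z_i^2=t_p:=(p-\log p)/(p-1)$ otherwise. These variables are uniformly sub-Gaussian. For large $p$ the events $\{z^\top z\le pt_p\}$ and $\{M\le\frac12\sqrt{\log p}\}$ coincide, and their probability tends to $e^{-1}$.

So (1.1) also needs a non-degeneracy condition when the laws depend on $p$. Its proof in [3] uses a bound $\sigma_A^2\ge c\operatorname{tr}(A^2)$. Given that bound, (1.1) follows from Corollary 2.3 even without (ii). Keep the events $B_i$ and replace $z$ by $\tilde z=\sqrt{1-\epsilon^2}\,z+\epsilon g$, where $g$ is an independent standard Gaussian vector. Then (ii) holds with $\kappa=2\epsilon^4$, and $E(\tilde z^\top A\tilde z-z^\top Az)^2\le C\epsilon^2\operatorname{tr}(A^2)$. Now let $p\to\infty$ and then $\epsilon\to0$.

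We turn to the exact rate. Let the $z_i$ be i.i.d. with an atomless law $\mu$, and list them as $z_{(1)},\dots,z_{(p)}$ in order of decreasing modulus. Define
$$\begin{aligned}
\Delta_p(Q)&=\sup_{x,y}|P(Q\le x,M\le y)-P(Q\le x)P(M\le y)|,\\
\beta_p(Q)&=E\sup_x|P(Q\le x\mid z_{(1)})-P(Q\le x)|,\\
\xi_{p,k}(Q)&=\sup_x\operatorname{var}\big\{P(Q\le x\mid z_{(1)},\dots,z_{(k)})\big\}.
\end{aligned}$$
Clearly $\Delta_p\le\beta_p$. Also, $\xi_{p,k}^{1/2}$ bounds the covariance of $1\{Q\le x\}$ with the indicator of any event determined by $z_{(1)},\dots,z_{(k)}$. All three coefficients are governed by the ratio
$$R_{p,k}=\frac{\sum_{j\le k}z_{(j)}^{2r}}{\sum_{i\le p}z_i^{2r}}.$$

**Theorem 2.6.** *Let $p\ge4$ and $1\le k\le p/4$. The following hold with constants $c,C>0$ depending only on $\mu,d,r$.*

*(a) If $E|z_1|^{2r-2}<\infty$, then every $Q\in\mathcal P_{d,r}$ satisfies*
$$\beta_p(Q)\le C\,E\sqrt{R_{p,1}},\qquad \xi_{p,k}(Q)\le C\,ER_{p,k}.$$

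*(b) If $r$ is even and $S=\sum_iz_i^r$, then, with no moment assumption,*
$$\Delta_p(S)\ge c\,E\sqrt{R_{p,1}},\qquad \xi_{p,k}(S)\ge c\,ER_{p,k}.$$

*In particular, if $z_1$ has finite variance, then*
$$\sup_A\Delta_p(z^\top Az)\ \asymp\ \Delta_p(z^\top z)\ \asymp\ E\frac{\max_iz_i^2}{(\sum_iz_i^4)^{1/2}}.\tag{2.2}$$

Thus, up to a constant, no quadratic form depends on the maximum more than the sum of squares does.

The proof also shows that (2.2) has the order of $pE[\min(1,z_1^2/b);z_1^2>m]$, where $pE\psi(z_1^2/b)=1/4$ and $P(z_1^2>m)=1/(2p)$. This gives the following rates.

| Law of $z_1$ | Order of $m$ | Order of $b$ | Order of $\sup_A\Delta_p(z^\top Az)$ |
|---|---|---|---|
| bounded | $1$ | $\sqrt p$ | $p^{-1/2}$ |
| Gaussian | $\log p$ | $\sqrt p$ | $p^{-1/2}\log p$ |
| $t_\nu$, $\nu>4$ | $p^{2/\nu}$ | $\sqrt p$ | $p^{2/\nu-1/2}$ |
| $t_4$ | $\sqrt p$ | $\sqrt{p\log p}$ | $(\log p)^{-1/2}$ |

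**Corollary 2.7.** *Let the $z_i$ be i.i.d. with a fixed atomless law.*

*(a) The following are equivalent: $\sup_{Q\in\mathcal P_{2,2}}\beta_p(Q)\to0$; $\Delta_p(z^\top z)\to0$; the function $s\mapsto E[z_1^4;|z_1|\le s]$ is slowly varying at infinity.*

*(b) We have $\sup_{Q\in\mathcal P_{2,2}}\xi_{p,k_p}(Q)\to0$ for every sequence $k_p=o(p)$ if and only if $Ez_1^4<\infty$.*

**Remark 2.8.** The tail condition in (a) says that $z_1^2$ is attracted to the normal law. For the single statistic $z^\top z$, its role is classical [4]. The new point is that it suffices for all quadratic polynomials simultaneously. The range $k=o(p)$ in (b) is optimal, since $R_{p,k}\ge k/p$.

## 3 High Dimensional Tests

We apply Corollary 2.3 to the two testing problems of [3]. The covariance matrix $\Sigma$ is treated as known, and its estimation is not addressed here. We use one condition.

(C) The entries of the error vectors are i.i.d. from a fixed atomless law with mean zero, variance one and finite fourth moment. The matrix $\Sigma$ is positive definite.

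### 3.1 One-sample problem

Let $X_i=\mu_1+\Sigma^{1/2}\varepsilon_i$ for $1\le i\le n$, where $n\ge2$, and consider $H_0:\mu_1=0$. Put $V=\sqrt n\,\bar X$ and $D=\operatorname{diag}(\Sigma)$, and define
$$T_{\rm SUM}=V^\top D^{-1}V,\qquad T_{\rm MAX}=\max_j|(\Sigma^{-1/2}V)_j|.$$
Let $p_{\rm SUM}$ and $p_{\rm MAX}$ be the $p$-values from their marginal null laws. Fisher's statistic is $T_{\rm FC}=-2\log p_{\rm SUM}-2\log p_{\rm MAX}$.

**Theorem 3.1.** *Assume (C), and let $p\to\infty$, with $n$ and $\Sigma$ varying arbitrarily. Under $H_0$, $T_{\rm FC}$ converges in distribution to $\chi_4^2$. For any sequence of means and any thresholds $l_p$ such that $\max_jP(|(\Sigma^{-1/2}V)_j|>l_p)\to0$,*
$$\sup_x|P(T_{\rm SUM}\le x,T_{\rm MAX}\le l_p)-P(T_{\rm SUM}\le x)P(T_{\rm MAX}\le l_p)|\to0 .$$

There is no restriction on the spectrum of $\Sigma$, on the growth of $p$ relative to $n$, or on the number of nonzero means.

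### 3.2 Two-sample problem

Let $X_{ki}=\mu_k+\Sigma^{1/2}\varepsilon_{ki}$ for $k=1,2$ and $1\le i\le n_k$, where $n_1,n_2\ge2$. Consider $H_0:\mu_1=\mu_2$.

**Theorem 3.2.** *Under (C), the conclusions of Theorem 3.1 hold for $V=\sqrt{n_1n_2/(n_1+n_2)}\,(\bar X_1-\bar X_2)$.*

## 4 Appendix

We first record the outside results that are used. Let $\zeta$ be uniform on $\{-1,1\}^n$, and let $\zeta^{\oplus i}$ be $\zeta$ with its $i$th sign reversed.

**Theorem 4.1** (OpenAI [16]). *If $G$ is a polynomial of degree at most $d$ and $f=1\{G>0\}$, then*
$$\sum_{i=1}^nP\big(f(\zeta)\ne f(\zeta^{\oplus i})\big)\le8d\sqrt n .$$

Since [16] is a recent preprint, Section 4.5 includes a condensed proof. We also use two classical facts.

* **Bonami's inequality** [15, Chapter 9]: $EG(\zeta)^4\le9^d(EG(\zeta)^2)^2$ if $\deg G\le d$.
* **O'Brien's theorem** [14]: for i.i.d. positive $X_i$, the ratio $\max_{i\le p}X_i/\sum_{i\le p}X_i$ tends to zero in probability if and only if $s\mapsto E[X_1;X_1\le s]$ is slowly varying.

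Let $\zeta'$ be obtained by resampling each coordinate of $\zeta$ independently with probability $\tau\in(0,1]$. A reduction of Peres [17], applied to polynomials in [5, 8], gives
$$P(f(\zeta)\ne f(\zeta'))\le8d\sqrt\tau.\tag{4.1}$$
To see this, put $m=\lfloor2/\tau\rfloor\ge1/\tau$. Independently assign each coordinate to one of $m$ blocks, with probability $\tau/2$ for each block, or else to no block. Multiply each block of $\zeta$ by an independent uniform sign. As a function of these $m$ signs, $G$ has degree at most $d$. Reversing any one of them produces a pair distributed as $(\zeta,\zeta')$. Theorem 4.1 therefore bounds the probability by $8d/\sqrt m$.

### 4.1 Proof of Theorem 2.2

Call a set of indices *$\tau$-random* if it contains each index independently with probability $\tau$. The following lemma passes from changes of sign to relative changes of value. It is a discrete counterpart of the Gaussian strong anticoncentration inequality used by Kane [11].

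**Lemma 4.2.** *Let $G$ have degree at most $d$ and no zero on $\{-1,1\}^p$. If $I$ is $\tau$-random and independent of $\zeta$, then*
$$E\min\Big(1,\sum_{i\in I}\frac{(G(\zeta^{\oplus i})-G(\zeta))^2}{G(\zeta)^2}\Big)\le C_d\sqrt\tau .$$

*Proof.* Let $E_I$ denote averaging over the coordinates in $I$. Define
$$m_I=E_IG,\qquad s_I=E_IG^2,\qquad v_I=s_I-m_I^2,\qquad \eta_I=v_I/s_I\in[0,1].$$
These are functions of the coordinates outside $I$. Put $a(\tau)=E\eta_I(\zeta)$.

*Step 1: $a(\tau)\le C_d\sqrt\tau$.* Set $\delta=9^{-d}/4$ and $L=(4d/\delta)^2$, and first suppose $\tau\le1/L$. Let $K$ be $L\tau$-random. Form $I$ by keeping each element of $K$ with probability $1/L$. Let $\zeta'$ be $\zeta$ with all coordinates in $K$ resampled.

Given $I$, each index outside $I$ lies in $K$ independently with probability $(L-1)\tau/(1-\tau)\le L\tau$. Moreover $\{\eta_I>u\}=\{v_I-us_I>0\}$, and $v_I-us_I$ has degree at most $2d$. Applying (4.1) and integrating over $u\in(0,1)$ gives
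$$E|\eta_I(\zeta)-\eta_I(\zeta')|\le16d\sqrt{L\tau}.\tag{4.2}$$

Now condition on $I$, $K$ and the coordinates outside $K$. Then $\zeta$ and $\zeta'$ are independent and uniform on a subcube. The variable $s_I(\zeta')$ has mean $s_K$. By the inequalities of Jensen and Bonami, its second moment is at most $9^ds_K^2$. By the Paley–Zygmund inequality, the event $\mathcal T=\{s_I(\zeta')\ge s_K/2\}$ has conditional probability at least $\delta$. On $\mathcal T$ we have $\eta_I(\zeta')\le2v_I(\zeta')/s_K$. Together with (4.2), this yields
$$\delta a(\tau)\le E[\eta_I(\zeta);\mathcal T]\le16d\sqrt{L\tau}+2E\frac{E_Kv_I}{s_K}.$$

On the subcube write $G=\sum_{H\subset K,\,|H|\le d}c_H\prod_{i\in H}\zeta_i$. Then $E_Kv_I=\sum_{H\cap I\ne\emptyset}c_H^2$. Given $K$, each nonempty $H$ meets $I$ with probability at most $d/L$. Hence
$$\delta a(\tau)\le16d\sqrt{L\tau}+\frac{2d}{L}a(L\tau).\tag{4.3}$$

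Let $a_*=\sup_{0<\tau\le1}a(\tau)/\sqrt\tau$. It is finite because $a(\tau)\le P(I\neq\emptyset)\le p\tau$. For $\tau\le1/L$, (4.3) gives $a(\tau)/\sqrt\tau\le4L+a_*/2$. For $\tau>1/L$ the ratio is at most $\sqrt L$. Therefore $a_*\le8L$.

*Step 2.* Put $D_I=\sum_{i\in I}(G(\zeta^{\oplus i})-G(\zeta))^2$. Expanding $G$ in the coordinates of $I$ shows that $E_ID_I\le4dv_I$. If $\eta_I\le1/2$, then $m_I^2\ge s_I/2$. Split according to whether $|G|<|m_I|/2$ and use Chebyshev's inequality:
$$E_I\min(1,D_I/G^2)\le\frac{4v_I}{m_I^2}+\frac{16dv_I}{m_I^2}\le40d\,\eta_I .$$
The bound $40d\,\eta_I$ is trivial if $\eta_I>1/2$. Take expectations and apply Step 1. $\square$

Write $z^{i\to t}$ for $z$ with its $i$th coordinate replaced by $t$.

**Lemma 4.3.** *Let $z_i$ be independent with laws $\mu_i$. Let $\nu_i$ be finite measures with $\sum_i\nu_i(\mathbb R)=h$. Suppose that $\int\psi(q)\,d\nu_i\le\rho\int\psi(q)\,d\mu_i$ for all $i$ and all $q$ of degree at most $r$. If $Q\in\mathcal P_{d,r}$ and $f=1\{Q\le x\}$, then*
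$$\sum_i\int P\big(f(z^{i\to t})\ne f(z)\big)\,\nu_i(dt)\le C_d\sqrt{h\rho}.$$

*Proof.* Assume $h>0$. Approximating $x$ from above by non-atoms of $Q(z)$ and using dominated convergence, we may assume that $F=Q-x$ is almost surely nonzero. Put
$$q_i(t)=\frac{F(z^{i\to t})}{F(z)}-1,\qquad \Gamma=\sum_i\int\psi(q_i)\,d\mu_i .$$
We claim that
$$E\min(1,\tau\Gamma)\le C_d\sqrt\tau\qquad(\tau>0).\tag{4.4}$$

Only $\tau\le1$ needs proof. Take independent copies $z^{+},z^{-}$ of $z$ and independent uniform signs $\zeta$. Realize $z$ and an independent copy $z'$ as $z_i=z_i^{\zeta_i}$ and $z_i'=z_i^{-\zeta_i}$. Given $z^\pm$, each $z_i$ is affine in $\zeta_i$. Thus $G(\zeta)=F(z)$ has degree at most $d$, almost surely has no zero, and satisfies $G(\zeta^{\oplus i})=F(z^{i\to z_i'})$. Lemma 4.2 gives
$$E\min\Big(1,\sum_iY_i\Big)\le C_d\sqrt\tau,\qquad Y_i=1\{i\in I\}\,\psi(q_i(z_i')).$$
Given $z$, the $Y_i$ are independent, lie in $[0,1]$, and have means summing to $\tau\Gamma$. Since $\min(1,\sum Y_i)\ge1-\prod(1-Y_i)$, the conditional mean of this minimum is at least $1-e^{-\tau\Gamma}\ge\frac12\min(1,\tau\Gamma)$. This proves (4.4).

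If $f(z^{i\to t})\ne f(z)$, then $|q_i(t)|\ge1$. Each $q_i$ has degree at most $r$, so
$$\sum_i\nu_i\{t:f(z^{i\to t})\ne f(z)\}\le\min(h,\rho\Gamma).$$
Take expectations and apply (4.4) with $\tau=\rho/h$. $\square$

*Proof of Theorem 2.2.* The left side of (2.1) is at most $P(\mathcal N)P(\mathcal N^c)\le e^{-h}\sqrt h$. We may therefore assume $\rho\le1/2$, so that $\pi_i=P(B_i)\le1/2$.

Let $\nu_i=P(z_i\in\cdot\,,B_i)$, and let $\mu_i^0$ be the law of $z_i$ given $B_i^c$. For $0\le u\le1$ define
$$\mu_i^u=(1-u\pi_i)\mu_i^0+u\nu_i .$$
Then $\mu_i^1$ is the law of $z_i$, and $\mu_i^u\ge\mu_i^1-\nu_i$. For $\deg q\le r$ it follows that
$$\int\psi(q)\,d\nu_i\le\frac{\rho}{1-\rho}\int\psi(q)\,d\mu_i^u\le2\rho\int\psi(q)\,d\mu_i^u .$$

Let $E_u$ refer to $\bigotimes_i\mu_i^u$, and put $g(u)=E_uf$ with $f=1\{Q\le x\}$. Since $\frac{d}{du}\mu_i^u=(\nu_i-\pi_i\mu_i^u)/(1-u\pi_i)$,
$$g'(u)=\sum_i\frac1{1-u\pi_i}\int E_u[f(z^{i\to t})-f(z)]\,\nu_i(dt).$$
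Lemma 4.3 gives $|g'(u)|\le2C_d\sqrt{2h\rho}$. The left side of (2.1) equals $P(\mathcal N)|g(0)-g(1)|$, and $P(\mathcal N)\le e^{-h}$. $\square$

### 4.2 Proof of Theorem 2.6

Put $M_j=|z_{(j)}|$ and $\mathcal F_j=\sigma(z_{(1)},\dots,z_{(j)})$. Let $\mu_s$ be $\mu$ conditioned on $[-s,s]$. Given $\mathcal F_j$, the other $p-j$ observations, in their original order, are i.i.d. with law $\mu_{M_j}$. Fix $s_*>0$ with $P(|z_1|\le s_*)=1/2$, and set $U(s)=E[z_1^{2r};|z_1|\le s]$.

For a bounded symmetric function $f$, define $N_j=E[f(z)\mid\mathcal F_j]$ and
$$J_j=E\big[f(z_{(1)},\dots,z_{(j)},Y_{j+1},\dots,Y_p)-f(z_{(1)},\dots,z_{(j-1)},Y_j,\dots,Y_p)\,\big|\,\mathcal F_j\big].$$
Here, given $z$, the $Y_i$ are i.i.d. with law $\mu_{M_j}$. The variable $\Lambda=-p\log\mu([-M,M])$ is standard exponential. Write $\bar J(u)=E[J_1\mid\Lambda=u]$.

**Lemma 4.4.** *We have*
$$N_0-E[f\mid\Lambda\ge u]=\int_0^u\bar J(v)\,dv,\qquad N_1-N_0=J_1-\int_0^\Lambda\bar J(v)\,dv,\tag{4.5}$$
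$$E[(N_j-N_{j-1})^2\mid\mathcal F_{j-1}]=E[J_j^2\mid\mathcal F_{j-1}].\tag{4.6}$$

Identity (4.6) is a form of the hazard-rate variance identity of Efron and Johnstone [6].

*Proof.* Put $g(u)=E[f\mid\Lambda\ge u]$ and $\gamma(u)=E[N_1\mid\Lambda=u]$. If $u=-p\log\mu([-s,s])$, the events $\{\Lambda\ge u\}$ and $\{M\le s\}$ agree almost surely. Hence $J_1=N_1-g(\Lambda)$.

From $g(u)=e^u\int_u^\infty\gamma(v)e^{-v}dv$ we obtain $g'=g-\gamma=-\bar J$ almost everywhere. Since $g(0)=N_0$, this proves (4.5).

Next, $(e^{-u}g^2)'=e^{-u}(g^2-2g\gamma)$. Integration gives $E[g(\Lambda)^2-2g(\Lambda)N_1]=-N_0^2$, that is, $EJ_1^2=EN_1^2-N_0^2$. This is (4.6) for $j=1$. For general $j$, apply it to the remaining observations conditionally on $\mathcal F_{j-1}$. $\square$

**Lemma 4.5.** *Suppose $E|z_1|^{2r-2}<\infty$. For $s\ge s_*$, $|t|\le s$ and $\deg q\le r$,*
$$\psi(q(t))\le C\frac{s^{2r}}{U(s)}\int\psi(q)\,d\mu_s .$$

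*Proof.* Let $q(t)=\sum_ja_jt^j$ be nonzero, and put $\|q\|_s^2=E[q(z_1)^2;|z_1|\le s]$. Since $\mu$ is atomless, $\|\cdot\|_{s_*}$ is a norm on polynomials of degree at most $r$. Hence $|a_j|\le C\|q\|_{s_*}\le C\|q\|_s$.

By the moment assumption, $|a_j|\,\|t^j\|_s\le C\|q\|_s$ for $j<r$. The triangle inequality extends this to $j=r$. Since $\|t^j\|_s\ge s^{j-r}\sqrt{U(s)}$,
$$q_*:=\sup_{|t|\le s}|q(t)|\le\sum_j|a_j|s^j\le Cs^r\|q\|_s/\sqrt{U(s)}.$$
Finally, $\psi(u)\ge\psi(q_*)u^2/q_*^2$ for $|u|\le q_*$. Thus $\int\psi(q)\,d\mu_s\ge\psi(q_*)\|q\|_s^2/q_*^2$, and the claim follows. $\square$

*Proof of part (a).* Let $f$ be the average of $1\{Q\le x\}$ over all permutations of the coordinates. By exchangeability, $N_j=P(Q\le x\mid\mathcal F_j)$.

Fix $j\le k$ and put $n=p-j+1\ge p/2$. Freezing the first $j-1$ arguments of $f$ at $z_{(1)},\dots,z_{(j-1)}$ gives a symmetric function $\tilde f$ of $n$ variables. It is an average of functions $1\{\tilde Q\le x\}$ with $\tilde Q\in\mathcal P_{d,r}$. With $t=z_{(j)}$ and $Y\sim\mu_{M_j}^{\otimes n}$,
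$$J_j=\frac1n\sum_{i=1}^nE_Y[\tilde f(Y^{i\to t})-\tilde f(Y)].$$
Apply Lemma 4.3 with $\nu_i=\delta_t/n$ and $h=1$, taking $\rho$ from Lemma 4.5. This gives
$$J_j^2\le C\min\Big(1,\frac{M_j^{2r}}{pU(M_j)}\Big)\quad\text{on }\{M_j\ge s_*\}.\tag{4.7}$$

Put $T_j=\sum_{i\le j}M_i^{2r}$, so that $R_{p,j}=T_j/T_p$. On $\{M_j\ge s_*\}$ we have $E[T_p-T_j\mid\mathcal F_j]\le2pU(M_j)$. On this event, Jensen's inequality gives
$$E[T_p^{-\theta}\mid\mathcal F_j]\ge(T_j+2pU(M_j))^{-\theta},\qquad\theta\in\{1/2,1\}.\tag{4.8}$$

For $j=1$, (4.7) and (4.8) imply
$$|J_1|\le\epsilon:=C\,E[\sqrt{R_{p,1}}\mid\mathcal F_1]+1\{M<s_*\}.$$
The variable $\epsilon$ does not depend on $x$. By (4.5), applied to all rational $x$,
$$\beta_p(Q)\le E\epsilon+E\int_0^\Lambda E[\epsilon\mid\Lambda=v]\,dv=2E\epsilon .$$
Since $P(M<s_*)=2^{-p}\le p^{-1/2}\le E\sqrt{R_{p,1}}$, the first bound follows.

For the second bound, let $\sigma$ be the first $j\le k$ at which $M_j<s_*$ or $T_j>pU(M_j)$. Put $\sigma=\infty$ if there is none. Use orthogonality of martingale increments, (4.6), and the bounds $|J_j|\le1$ and $0\le N_j\le1$:
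$$\begin{aligned}
\operatorname{var}(N_k)&=\sum_{j\le k}E[J_j^2;\sigma\ge j]+E(N_k-N_{k\wedge\sigma})^2\\
&\le\sum_{j\le k}E[J_j^2;\sigma>j]+2P(\sigma\le k).
\end{aligned}$$
On $\{\sigma>j\}$, (4.7) and (4.8) give $J_j^2\le3C\,E[M_j^{2r}/T_p\mid\mathcal F_j]$. The sum is therefore at most $3C\,ER_{p,k}$.

On $\{\sigma=j,\ M_j\ge s_*\}$, (4.8) gives $E[R_{p,k}\mid\mathcal F_j]\ge1/3$. Consequently
$$P(\sigma\le k)\le3ER_{p,k}+P(M_k<s_*).$$
By Chebyshev's inequality, $P(M_k<s_*)=P(\mathrm{Bin}(p,1/2)<k)\le4/p\le4ER_{p,k}$. $\square$

*Proof of part (b).* Put $X_i=z_i^r$ and $X_{(j)}=M_j^r$. By continuity, there are $b,m>0$ with
$$pE\psi(X_1/b)=\tfrac14,\qquad P(X_1>m)=\frac k{2p}.$$
Define $W_i=\psi(X_i/b)$, $W_{(j)}=\psi(X_{(j)}/b)$, and
$$w_\theta=pE[W_1^\theta;X_1>m],\qquad\theta\in\{1/2,1\}.$$
Since $w_\theta\ge\frac k2\psi(m/b)^\theta$,
$$\sum_{j\le k}EW_{(j)}^\theta\le k\psi(m/b)^\theta+w_\theta\le3w_\theta.\tag{4.9}$$

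*Step 1: comparison with $R_{p,k}$.* The sum $\sum_iW_i$ has mean $1/4$. Its variance is at most $pEW_1^2\le w_1+\psi(m/b)/4\le2w_1$. Hence $P(\sum_iW_i\le1/8)\le128w_1$. Outside this event $\sum_iX_i^2\ge b^2/8$, so $X_{(j)}^2/\sum_iX_i^2\le8W_{(j)}$. Using (4.9) and $w_1\le w_{1/2}$, we obtain
$$ER_{p,k}\le Cw_1,\qquad\text{and, when }k=1,\qquad E\sqrt{R_{p,1}}\le Cw_{1/2}.\tag{4.10}$$

*Step 2: a favourable event.* Put $a=(p-1)E[X_1;X_1\le b]$ and
$$\mathcal G_j=\{X_{(j)}>m,\ |S-X_{(j)}-a|\le b\}.$$
Truncation and Chebyshev's inequality give
$$P(|S-X_1-a|>b)\le pP(X_1>b)+pb^{-2}E[X_1^2;X_1\le b]=\tfrac14 .$$
By Markov's inequality, fewer than $k$ of $X_2,\dots,X_p$ exceed $m$ with probability at least $1/2$. So with probability at least $1/4$, independently of $X_1$, this happens together with $|S-X_1-a|\le b$. If also $X_1>m$, then $X_1$ is among the $k$ largest values. Summing over the $p$ indices,
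$$\sum_{j\le k}E[W_{(j)}^\theta;\mathcal G_j]\ge w_\theta/4.\tag{4.11}$$

*Step 3: the increments.* Let $\phi$ be the distribution function of the uniform law on $[a-b,a+3b]$, and take $f=\phi(S)$. Then
$$J_j=E[\phi(S)-\phi(S-X_{(j)}+Y_j^r)\mid\mathcal F_j].$$
The integrand is nonnegative because $Y_j^r\le X_{(j)}$.

Put $x_0=s_*^r$, and fix $x_1$ with $P(X_1\le x_1)=3/4$. Then $x_0<x_1<m$. Also $x_0\le b$, since otherwise $pEW_1\ge p/2$. On $\mathcal G_j$, the event $\{Y_j^r\le x_0\}$ has probability at least $1/2$ given $z$. When both events occur, the integrand is at least
$$\frac{\min(X_{(j)}-x_0,\,b)}{4b}\ge\frac{1-x_0/x_1}{4}\,W_{(j)}^{1/2}.$$
Therefore
$$J_j\ge c\,W_{(j)}^{1/2}P(\mathcal G_j\mid\mathcal F_j).\tag{4.12}$$

*Step 4: conclusion.* The function $\phi(S)=\int1\{S>x\}\,d\phi(x)$ is an average of indicators. By convexity of the variance, $\xi_{p,k}(S)\ge\operatorname{var}(N_k)$. Combining (4.6), (4.12), the Cauchy–Schwarz inequality, (4.9) and (4.11),
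$$\xi_{p,k}(S)\ge\sum_{j\le k}EJ_j^2\ge c\,\frac{\big(\sum_{j\le k}E[W_{(j)};\mathcal G_j]\big)^2}{\sum_{j\le k}EW_{(j)}}\ge c'w_1 .$$

Now take $k=1$, $y=m^{1/r}$ and $u=-\log P(M\le y)$. Then $e^{-u}\ge1/2$. By (4.5), (4.12) and (4.11),
$$\Delta_p(S)\ge\operatorname{cov}(\phi(S),1\{M>y\})=e^{-u}\int_0^u\bar J(v)\,dv\ge\tfrac12E[J_1;M>y]\ge c\,w_{1/2}.$$
With (4.10), this proves (b). $\square$

Taking $d=r=2$ in (a) and (b) gives (2.2). It also shows that each term in (2.2) has the order of $w_{1/2}$, which is the formula used for the table.

### 4.3 Proofs of Corollaries 2.3 and 2.7

*Proof of Corollary 2.3.* The second-moment matrix of $(1,z_i,z_i^2)$ has determinant $Ez_i^4-(Ez_i^3)^2-1\ge\kappa$ and bounded trace. Its least eigenvalue is thus bounded below. By uniform integrability, there are $c,K>0$ such that $E[q_0(z_i)^2;|z_i|\le K]\ge c$ for every $q_0$ of degree at most two whose coefficient vector has unit length.

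Let $q=\lambda q_0$. Since $q_0(t)^2\le1+t^2+t^4$,
$$\psi(\lambda)\frac{q_0(t)^2\,1\{|t|\le K\}}{1+K^2+K^4}\le\psi(q(t))\le\psi(\lambda)(1+t^2+t^4).$$
Hence $\ell_2(z_i,B_i)\le CE[1+z_i^4;B_i]$. Theorem 2.2 gives the stated inequality, and uniform integrability gives the convergence.

In the sub-Gaussian case, choose $t=C\sqrt{\log p}$ so that $P(|z_i|>t)\le2p^{-2}$. Then
$$E[z_i^4;B_i]\le t^4P(B_i)+(2Ez_i^8)^{1/2}/p=O(\log^2p/p).\qquad\square$$

*Proof of Corollary 2.7.* (a) The first statement implies the second. By Theorem 2.6(b), the second implies that $R_{p,1}\to0$ in probability. By O'Brien's theorem applied to $z_i^4$, this is equivalent to the third.

If $U$ is slowly varying, then $Ez_1^2\le1+\sum_{j\ge0}4^{-j}U(2^{j+1})<\infty$. Theorem 2.6(a) now gives the first statement.

(b) For every $L>0$,
$$T_k/p\le kL/p+p^{-1}\sum_iz_i^41\{z_i^4>L\}.$$
If $Ez_1^4<\infty$ and $k=o(p)$, the law of large numbers gives $ER_{p,k}\to0$. Theorem 2.6(a) applies.

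If $Ez_1^4=\infty$, then $T_p/p\to\infty$. For fixed $\epsilon\in(0,1/4)$ and $k=\lceil\epsilon p\rceil$, the quantity $(T_p-T_k)/p\le M_k^4$ is bounded in probability. Hence $ER_{p,k}\to1$. By a diagonal argument this persists for some $\epsilon=\epsilon_p\to0$, and Theorem 2.6(b) finishes the proof. $\square$

### 4.4 Proofs of Theorems 3.1 and 3.2

In both problems $\Sigma^{-1/2}V=z+\theta$, where $\theta$ is deterministic and vanishes under $H_0$. The $z_j$ are i.i.d. and have the form $\sum_ic_ie_i$. Here the $e_i$ are independent copies of an error entry $e$, with $\sum_ic_i^2=1$ and $\max_ic_i^2\le1/2$.

Since $(\sum c_i^3)^2\le\sum c_i^4$ and $Ee^4-(Ee^3)^2\ge1$,
$$Ez_j^4-(Ez_j^3)^2-1\ge2+\{Ee^4-3-(Ee^3)^2\}\sum_ic_i^4\ge1 .$$

To check uniform integrability, split $e$ into a bounded centred part and a centred remainder $\tilde e$ with small fourth moment. The weighted sums of the bounded parts have uniformly bounded eighth moments. Those of the remainders have fourth moment at most $3E\tilde e^4$. Thus Corollary 2.3 applies, uniformly in the sample sizes.

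The statistic $T_{\rm SUM}$ is a quadratic polynomial in $z$. Taking $B_j=\{|z_j+\theta_j|>l_p\}$ proves the factorization.

Under $H_0$, both statistics have continuous laws, so both $p$-values are uniform. For fixed $v\in(0,1)$, the $v$-quantile $l_p$ of $T_{\rm MAX}$ satisfies $P(|z_j|>l_p)=1-v^{1/p}\to0$. The $p$-values therefore converge jointly to independent uniform variables, and $T_{\rm FC}$ converges to $\chi^2_4$. $\square$

### 4.5 Proof of Theorem 4.1

This operator argument is credited to [16]. It is included only for completeness.

Subtracting a small constant, assume that $G$ has no zero on the cube. In the Euclidean space of functions on $\{-1,1\}^n$, let $\mathcal V_k=\{\sqrt{|G|}\,g:\deg g\le k\}$ and $\mathcal V_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k\ominus\mathcal V_{k-1}$, which has dimension $\binom nk$. Put $B=\sum_k(k-n/2)\Pi_k$. Its squared Frobenius norm is $\|B\|_F^2=n2^n/4$.

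Multiplication by $\zeta_i$ is a symmetric orthogonal operator $Z_i$ that maps $\mathcal V_k$ into $\mathcal V_{k+1}$. Hence $Z_i=Z^-+Z^0+Z^+$, where the three parts shift $k$ by $-1,0,1$. The operator
$$e^{\mathrm itB}Z_ie^{-\mathrm itB}=e^{-\mathrm it}Z^-+Z^0+e^{\mathrm it}Z^+$$
has norm one. Subtracting its values at $t=\pm\pi/2$ shows that $BZ_i-Z_iB=Z^+-Z^-$ has norm at most one. Looking at row $x$ of this commutator,
$$\sum_{y:\,y_i\ne x_i}B_{xy}^2\le\tfrac14.\tag{4.13}$$

Let $b_j$ be the sum of $B_{xy}^2$ over ordered pairs at Hamming distance $j$. Summing (4.13) over $x$ and $i$ gives $\sum_jjb_j\le n2^n/4=\sum_jb_j$. Therefore $\sum_{j\ge2}b_j\le b_0$, and $n2^n/4-b_1\le2b_0$.

Let $\mathcal E$ be the set of ordered neighbouring pairs on which $f$ differs. By (4.13), every neighbouring pair has $\frac14-B_{xy}^2\ge0$. It follows that
$$|\mathcal E|\le8b_0+4\sum_{(x,y)\in\mathcal E}B_{xy}^2 .$$
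Let $H$ be multiplication by $\chi(x)=x_1\cdots x_n\operatorname{sgn}G(x)$. Then $(HB+BH)_{xy}=(\chi(x)+\chi(y))B_{xy}$. Since $\chi(x)=\chi(y)$ on the diagonal and on $\mathcal E$,
$$|\mathcal E|\le2\|HB+BH\|_F^2.\tag{4.14}$$

Parity is orthogonal to every polynomial of degree below $n$, so $\Pi_jH\Pi_k=0$ when $j+k+d<n$. As $H$ is orthogonal, the numbers $2^{-n}\|\Pi_jH\Pi_k\|_F^2$ form the law of a pair $(J,K)$ with $\mathrm{Bin}(n,1/2)$ marginals. Put $u=J-n/2$ and $v=n/2-K$. These have the same law, $v-u\le d$, and
$$\|HB+BH\|_F^2=2^nE(u-v)^2 .$$

The variable $\omega=v|v|-u|u|$ has mean zero. It satisfies $(u-v)^2\le2|\omega|$ and $\omega_+\le d(|u|+|v|)$. Hence
$$E(u-v)^2\le4E\omega_+\le8dE|u|\le4d\sqrt n .$$
By (4.14), $2^{-n}|\mathcal E|\le8d\sqrt n$. $\square$
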